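\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}
\newtheorem{defn}{Definition}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Critical Resistance for Planar Herding of Multiple Evaders with a Single Herder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planar herding game is studied in which each evader flees a single pursuer according to an inverse square law, but may add to its flight velocity any vector at most $\rho<1$ times as long. The game is proved to have a critical resistance $\rho_c$, with $2/\pi<\rho_c<0.839$. Suppose the evaders start in a given disc and the pursuer starts outside it. If $\rho<\rho_c$, one preplanned bounded path of bounded speed drives any number of evaders into a prescribed neighborhood of the target and keeps them there, whatever they do. For $\rho<2/\pi$, an explicit spiral suffices. If $\rho>\rho_c$, a pursuer of bounded speed that stays in a bounded region loses all but a bounded number of evaders. This holds even if it observes all of them and they merely choose their controls at random. For every $\rho<1$, a speed of order $n^4$ is enough to herd $n$ observed evaders. The exact value of $\rho_c$ is not determined.
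\end{abstract}

\section{Introduction}
In a herding problem, a pursuer must gather agents that it can influence only through their tendency to flee. Such problems arise in robotics, livestock handling and the study of animal behavior \cite{vaughan,strombom,long}. A demanding case is that of one pursuer and many evaders with no attraction to each other. Singh and Chakraborty \cite{sc24,sc25} studied this case under an inverse square law of repulsion. They showed that a pursuer circling or spiraling around the target can create a small, locally stable limit cycle shared by any number of evaders, and they estimated its region of attraction numerically.

The motivation given in \cite{sc25} is a differential game, described there as lacking a formal solution, in which the evaders flee but also try not to be gathered. In the model analyzed there, however, an evader makes no decisions. It is therefore natural to ask whether one pursuer can still herd any number of evaders when they resist.

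Most related guarantees concern several pursuers or passive evaders. Teams of herders are used in \cite{pierson}, and against adversarial swarms in \cite{chipade}. A single herder gathers evaders in turn in \cite{licitra}, where chased and unchased evaders respond differently. Controllability of one evader with inertia is proved in \cite{ko}. Bressan, Mazzola and Nguyen \cite{bmn} confine a passive continuum, under conditions that cover planar repulsion $d^{-\beta}$ with $\beta>2$. Recently, Mertz, Nersesyan and Rissel \cite{mnr} proved exact controllability of finitely many passive particles by one singularly interacting particle, with no bound imposed on the control.

The closest works are those of Bressan and Zhang \cite{bz} and of Colombo and Pogodaev \cite{cp}. There, each individual may also wander at a bounded speed that does not depend on the pursuer, and a preplanned path must confine the whole reachable set. These papers give separate sufficient conditions for confinement and for its failure. We borrow two ideas from them: a fast pursuer acts like a measure, and failure can be detected through area.

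In this paper, an evader may perturb its flight velocity by a fraction $\rho$ of that velocity's length. A closer pursuer thus produces both a stronger push and a stronger dodge. We call $\rho$ the \emph{resistance}, and we call a pursuer \emph{blind} if its path is fixed in advance. Our results are as follows.
\begin{enumerate}
\item There is a critical resistance $\rho_c$. Below it, a blind pursuer of bounded speed and range, starting outside a disc, herds any number of evaders from that disc into any prescribed neighborhood of the target.
\item Above $\rho_c$, a pursuer of given speed and range retains only a bounded number of evaders, however much it observes. All the others can escape to infinity.
\item A spiral of constant angular velocity works for every $\rho<2/\pi$. This is the exact limit of confinement by fast uniform circling, but other paths do better: $2/\pi<\rho_c<0.839$.
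\item For every $\rho<1$, a pursuer that observes $n$ evaders can herd them from such a disc at a speed of order $n^4$.
\end{enumerate}
Thus $\rho_c$ is the point at which the size of the herd starts to matter. The link between the first two results is a scaling argument: a pursuer that can merely hold a large herd for long enough can be turned into a blind pursuer that compresses every herd of slightly lower resistance. The upper bound on $\rho_c$ comes from a weighted isoperimetric inequality. We do not compute $\rho_c$, and we do not settle the case $\rho=\rho_c$.

\section{Preliminaries and Problem Formulation}
We identify the plane with $\mathbb C$ and place the target at the origin. The Euclidean inner product is written $x\cdot y$. The closed disc of radius $r$ about $x$ is $D_r(x)$, and $D_r:=D_r(0)$. The pursuer follows a Lipschitz path $p(t)$, and no evader starts at $p(0)$.

\subsection{Evader Kinematics}
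Fix $k>0$ and $0\le\rho<1$. The position $x$ of each evader obeys
\begin{equation}\label{eq:dyn}
\dot x=\frac{k}{d^2}\Big(\frac{x-p}{d}+u\Big),\qquad d=|x-p|,\qquad |u(t)|\le\rho,
\end{equation}
where $u$ is a measurable control chosen by that evader. A solution is called a \emph{$\rho$-trajectory}, and is \emph{passive} if $u=0$. The evaders do not interact. The case $\rho=0$ is the model of \cite{sc25}, while an evader with $\rho=1$ could stand still.

\subsection{Problem Formulation}
\begin{problem}\label{prob}
Let $0<\epsilon\le\kappa<R=|p(0)|$. Find a pursuer strategy and a time $T$ such that all evaders starting in $D_\kappa$ lie in $D_\epsilon$ for all $t\ge T$, whatever controls they use.
\end{problem}
A blind solution works for all $\rho$-trajectories at once, and hence for any number of evaders.

\begin{defn}\label{def}
The resistance $\rho$ is \emph{compressible} if there are a Lipschitz path $p:[0,T]\to\mathbb C$ with $|p(0)|>1$ and a compact set $K\subset D_{1/4}$ such that every $\rho$-trajectory starting in $D_1$ ends in $K$, and $p(T)$ lies in the unbounded component of $\mathbb C\setminus K$. The \emph{critical resistance} $\rho_c$ is the supremum of the compressible $\rho\in[0,1)$.
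\end{defn}
If $\rho$ is compressible, so is every smaller resistance. Let $\rho^\star\approx0.8388$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:rhostar}
\arccos(-\rho)=\frac{3\pi}{2}\sqrt{1-\rho^2}.
\end{equation}

\begin{thm}\label{thm:main}
The constant $\rho_c$ does not depend on $k$, and $2/\pi<\rho_c\le\rho^\star$. Moreover:
\begin{enumerate}
\item If $\rho<\rho_c$, Problem~\ref{prob} is solved by a blind path that is bounded, Lipschitz and eventually periodic.
\item Let $\rho_c<\rho<1$ and $V,R>0$, and put $\Pi=\max\{2,VR^2/k\}$. There is a number
\[
N\le\exp\big(C\,\Pi^{3/2}\ln\Pi\big),\qquad C=C(\rho),
\]
with the following property. Any finite herd, from any initial positions, has a strategy under which all but at most $N$ evaders tend to infinity, against every path in $D_R$ of speed at most $V$. The same holds almost surely, against every non-anticipating pursuer of this kind, if the evaders redraw their controls independently and uniformly from a suitable finite set at a suitable fixed rate.
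\item For every $\rho<1$, a pursuer that observes $n$ evaders can solve Problem~\ref{prob} while staying in $D_R$, at speed at most $C'kn^4$, where $C'=C'(\rho,\epsilon,\kappa,R)$.
\end{enumerate}
\end{thm}
Section~\ref{sec:weak} proves part 1 and $\rho_c>2/\pi$. Section~\ref{sec:strong} proves $\rho_c\le\rho^\star$. Parts 2 and 3 are treated in Section~\ref{sec:obs}.

\subsection{Scaling and Basic Estimates}
If $x(t)$ is a $\rho$-trajectory for $p(t)$, then $\lambda x(t/\lambda^3)$ is a $\rho$-trajectory for $\lambda p(t/\lambda^3)$. Equation \eqref{eq:dyn} is also invariant under rigid motions, and a change of time unit removes $k$. Hence $\rho_c$ is an absolute constant, and \emph{we take $k=1$ in all proofs and auxiliary statements}. If $R$ is also scaled to $1$, a speed $V$ becomes $VR^2/k$. For a circling pursuer, this is the reciprocal of the parameter $k/(\omega R^3)$ in \cite{sc25}.

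\begin{lem}\label{lem:basic}
\begin{enumerate}
\item If $|\dot p|\le V$ and $\ell=\sqrt{(1-\rho)/(2V)}$, every $\rho$-trajectory satisfies $d(t)\ge\min\{d(0)+Vt,\ell\}$.
\item Let a polygonal arc be disjoint from a compact set $K$, and let $\delta>0$. If the pursuer traverses the arc fast enough, every $\rho$-trajectory starting in $K$ moves by less than $\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Whenever $d\le\ell$, we have $\dot d\ge(1-\rho)/d^2-V\ge V$. This gives the first claim. For the second, evader speeds near $K$ are bounded while the pursuer is on the arc, and the travel time can be made arbitrarily short.
\end{proof}
In particular, collisions never occur. We call the maneuver in the second claim a \emph{dash}.

Given $a>0$, let $\chi$ be a smooth nondecreasing function that vanishes near $0$ and equals $1$ on $[a,\infty)$. Multiplying the right side of \eqref{eq:dyn} by $\chi(d)$ gives the \emph{system truncated at $a$}. Its field is bounded and smooth in $x$, with bounded derivatives. For each control, its flow maps are therefore diffeomorphisms of the plane. Trajectories that keep $d\ge a$ are unchanged.

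\section{Herding of Weakly Resisting Evaders}\label{sec:weak}
\subsection{Averaged Barriers}
Let $b:\mathbb C\to\mathbb R$ be Lipschitz and $C^2$ near $\{b=0\}$, with $b(0)<0$. Assume that $\Omega=\{b\le0\}$ is compact and has connected complement. Define
\begin{equation}\label{eq:H}
H(x,y)=\frac{\nabla b(x)\cdot(x-y)}{|x-y|^3}+\frac{\rho\,|\nabla b(x)|}{|x-y|^2}.
\end{equation}
This is the largest rate at which an evader at $x$ can increase $b$ when the pursuer is at $y$.

\begin{lem}\label{lem:avg}
Let $P$ be a $2\pi$-periodic Lipschitz loop disjoint from $\Omega$, let $\eta\ge0$, and suppose that
\begin{equation}\label{eq:fence}
\frac1{2\pi}\int_0^{2\pi}H(x,P(\psi))\,d\psi+\eta\,|x|\,|\nabla b(x)|<0\qquad\text{whenever }b(x)=0.
\end{equation}
Fix a compact set $A\subset\{b<0\}$ and $\lambda_0\in(0,1]$, and put
\[
p(t)=\lambda(t)P(\omega t),\qquad \lambda(t)=\max\{1-3\eta t,\lambda_0^3\}^{1/3}.
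\]
For all large $\omega$, every $\rho$-trajectory starting in $A$ satisfies $x(t)\in\lambda(t)\Omega$ for all $t\ge0$. Moreover, $\rho$ is compressible.
\end{lem}
\begin{proof}
Choose $\beta,c>0$ such that $b\le-\beta$ on $A$, and such that on the collar $\{-2\beta\le b\le0\}$ the function $b$ is $C^2$ and the left side of \eqref{eq:fence} is at most $-c$. The point $z=x/\lambda$ satisfies
\[
\lambda^3\dot z=\frac{z-P(\omega t)}{|z-P(\omega t)|^3}+\frac{u}{|z-P(\omega t)|^2}+\eta'z,\qquad \eta'\in\{0,\eta\}.
\]
While $z\in\Omega$, both $z$ and $\lambda$ change by $O(1/\omega)$ during one period $2\pi/\omega$, uniformly in $u$.

Let $\omega$ be large, and suppose that $b(z)\le-\beta/2$ at the start of a period. Then $b(z)<0$ throughout that period. If $b(z)\le-\beta$ at its start, then $b(z)\le-\beta/2$ at its end. Otherwise $z$ stays in the collar, and the increment of $b(z)$ is at most
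\[
\int\lambda^{-3}\big[H(z,P(\omega t))+\eta|z||\nabla b(z)|\big]\,dt\le-\frac{2\pi c}{\omega}+O(\omega^{-2})<0 .
\]
Here we froze $z$ and $\lambda$ at their initial values and used $\lambda\le1$. The first claim follows by induction over the periods.

For the second claim we may assume $\eta>0$, since \eqref{eq:fence} is strict. Take $A=D_\delta$ with $\delta$ small, and choose $\lambda_0$ with $\lambda_0\Omega\subset D_{\delta/4}$. Stop when $\lambda=\lambda_0$. The pursuer then lies in the connected complement of $\lambda_0\Omega$, and scaling by $1/\delta$ gives Definition~\ref{def}.
\end{proof}

\subsection{Spiral Pursuit}
\begin{lem}\label{lem:circle}
For $0\le s<1$,
\[
\frac1{2\pi}\int_0^{2\pi}\Big(\frac{s-\cos\psi}{|s-e^{\ii\psi}|^3}+\frac{\rho}{|s-e^{\ii\psi}|^2}\Big)d\psi=\frac{\rho-\Lambda(s)}{1-s^2},
\]
where $\Lambda$ is strictly increasing, $\Lambda(0)=0$, and $\Lambda(s)\to2/\pi$ as $s\to1$.
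\end{lem}
\begin{proof}
Let $a_m=4^{-m}\binom{2m}{m}$ be the Taylor coefficients of $(1-z)^{-1/2}$. By Parseval's identity, the mean of $|s-e^{\ii\psi}|^{-2}$ is $1/(1-s^2)$, and the mean of $|s-e^{\ii\psi}|^{-1}$ is $U(s)=\sum_m a_m^2s^{2m}$. The first term of the integrand has mean $-U'(s)$. With $c_m=2ma_m^2$, this gives
\[
\Lambda(s)=(1-s^2)U'(s)=\sum_{m\ge1}(c_m-c_{m-1})s^{2m-1}.
\]
Now $c_0=0$, $c_1=1/2$, and $c_m/c_{m-1}=(2m-1)^2/(4m(m-1))>1$ for $m\ge2$. All coefficients are thus positive. Their sum is $\lim c_m=2/\pi$ by Wallis' formula.
\end{proof}

\begin{thm}\label{thm:spiral}
Let $\rho<2/\pi$ and $0<\epsilon\le\kappa<R$. Choose $s\in(\kappa/R,1)$ with $\Lambda(s)>\rho$, and let $0\le\eta<(\Lambda(s)-\rho)/(s(1-s^2))$. Put
\[
p(t)=R(t)e^{\ii\omega t},\qquad R(t)=\max\{R^3-3\eta kt,\ \epsilon^3\}^{1/3}.
\]
For all large $\omega$, every $\rho$-trajectory starting in $D_\kappa$ satisfies $|x(t)|\le sR(t)$ for all $t\ge0$. If $\eta>0$, this solves Problem~\ref{prob} with $T=R^3/(3\eta k)$.
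\end{thm}
\begin{proof}
Scale to $R=1$, and apply Lemma~\ref{lem:avg} with $b(x)=|x|-s$, $P(\psi)=e^{\ii\psi}$ and $\lambda_0=\epsilon$. By Lemma~\ref{lem:circle}, condition \eqref{eq:fence} is the stated bound on $\eta$.
\end{proof}

\begin{rem}
The value $2/\pi$ is exact for fast uniform circling. Let $\rho\ge2/\pi$, $s<1$ and $p=e^{\ii\omega t}$, and let an evader on $[0,s]$ use the constant control $u=\rho$. Its averaged equation preserves the real axis, on which it reads $\dot x=(\rho-\Lambda(x))/(1-x^2)>0$. By averaging on a finite interval \cite{svm}, the evader leaves $D_s$ for all large $\omega$.
\end{rem}

\subsection{Pursuit Beyond the Spiral}
A pursuer does better by dividing its time unevenly along three concentric circles, so as to support a slightly corrugated barrier.
\begin{thm}\label{thm:corr}
For some $\rho>2/\pi$, there are $b$ and $P$ satisfying the hypotheses of Lemma~\ref{lem:avg}. Hence $\rho_c>2/\pi$.
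\end{thm}
\begin{proof}
Deferred to Appendix A.
\end{proof}

Below $\rho_c$, a single maneuver repeated at smaller and smaller scales takes the place of the spiral.
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $q$ and $K$ be a path and a set as in Definition~\ref{def}. After following $q$, the pursuer can reach either $q(0)/2$ or $q(0)$ along a polygonal arc that avoids $K$. By Lemma~\ref{lem:basic}, it can dash there while the evaders stay in $D_{1/2}$. The first choice completes a \emph{halving cycle}, which reproduces the initial situation at half the scale. The second completes a \emph{holding cycle}, which can be repeated forever. During a holding cycle, all trajectories from $D_1$ stay in some disc $D_L$, since their speeds are bounded.

The pursuer first dashes to $2\kappa q(0)$, avoiding $D_\kappa$ and leaving the evaders in $D_{2\kappa}$. It then performs $j$ halving cycles at the scales $2\kappa,\kappa,\kappa/2,\dots$, where $2^{1-j}\kappa L\le\epsilon$. After that it repeats the holding cycle at the scale $2^{1-j}\kappa$.
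\end{proof}

\section{Failure of Blind Herding Under Strong Resistance}\label{sec:strong}
The flight field $(x-p)/d^3$ has divergence $-d^{-3}$, so it destroys area. The evaders can create area by pushing the boundary of their region outward at speed $\rho/d^2$. The two effects scale in the same way, and the next inequality compares them.

\begin{lem}\label{lem:iso}
Let $f\ge0$ be Lipschitz with compact support, and let $(r,\phi)$ be polar coordinates about any point. Suppose that $m(r)=\min_\phi f(r,\phi)$ is nonincreasing. Then, for every truncation function $\chi$,
\[
\int_{\mathbb C}\frac{\chi(r)}{r^2}\big(\rho^\star|\nabla f|-\partial_rf\big)\,dx\ge0 .
\]
\end{lem}
\begin{proof}
Deferred to Appendix B.
\end{proof}

The following theorem holds at every speed and range.
\begin{thm}\label{thm:area}
Let $\rho^\star\le\rho<1$, let $p$ be a Lipschitz path on $[0,T]$, and let $A$ be compact with $p(0)\notin A$. If every $\rho$-trajectory starting in $A$ ends in $D_\epsilon$, then the area of $A$ is at most $\pi\epsilon^2$. Hence $\rho_c\le\rho^\star$.
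\end{thm}
\begin{proof}
By Lemma~\ref{lem:basic}, the trajectories from $A$ keep a distance $a>0$ from the pursuer. We work with the system truncated at $a$. Let $\Phi^u_t$ be its flow from time $t$ to time $T$ under the control $u$, and define
\[
W(t,x)=\sup_u|\Phi_t^u(x)|.
\]
This function is Lipschitz in $(t,x)$, and $W-|x|$ is bounded. Since controls can be concatenated, $W$ is nonincreasing along every trajectory. Fix $\epsilon'>\epsilon$ and put $f=\zeta(W)$, where $\zeta$ equals $1$ on $[0,\epsilon]$, vanishes on $[\epsilon',\infty)$, and is affine in between. Then $f$ is Lipschitz, has compact support, and is nondecreasing along every trajectory.

Use polar coordinates about $p(t)$. At a point where $f$ is differentiable, each constant control $u$ gives $\partial_tf+\chi r^{-2}(\partial_rf+u\cdot\nabla f)\ge0$. Taking $u$ of length $\rho$ opposite to $\nabla f$, we obtain
\begin{equation}\label{eq:hj}
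\partial_tf\ge\frac{\chi(r)}{r^2}\big(\rho|\nabla f|-\partial_rf\big)\qquad\text{almost everywhere.}
\end{equation}

Each $\Phi^u_t$ is an open map, so the maximum of $|\Phi_t^u|$ over a closed disc is attained on its boundary. The supremum $W(t,\cdot)$ inherits this property. Thus the minimum of $f(t,\cdot)$ over a circle about $p(t)$ equals its minimum over the enclosed disc, and is nonincreasing in the radius.

Lemma~\ref{lem:iso} and \eqref{eq:hj} now show that $\int f(t,x)\,dx$ is nondecreasing in $t$. Since $f(0,\cdot)=1$ on $A$ and $f(T,\cdot)$ vanishes outside $D_{\epsilon'}$, the area of $A$ is at most $\pi\epsilon'^2$. Let $\epsilon'\to\epsilon$. Taking $A=D_1$ and $\epsilon=1/4$ shows that $\rho$ is not compressible.
\end{proof}

\section{Herding with Full Observation}\label{sec:obs}
A pursuer that observes a finite herd has to deal only with the trajectories that actually occur. We show that, at bounded speed and range, this advantage does not move the threshold.

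\subsection{From Holding to Compression}
\begin{prop}\label{prop:hold}
Let $0\le\rho_0<\rho_1<1$ and $0<\delta\le1$. Put $\Delta=\rho_1-\rho_0$ and $T=(27/\Delta)\ln(8/\delta)$. Suppose that $p:[0,T+1]\to D_1$ is Lipschitz, that $p(0)\notin D_\delta(x_0)$, and that every $\rho_1$-trajectory starting in $D_\delta(x_0)$ stays in $D_1$ on $[0,T+1]$. Then $\rho_0$ is compressible.
\end{prop}
\begin{proof}
Let $K$ be the closure of the set of positions of these trajectories at time $T$.

\textbf{Step 1: $K$ does not enclose the pursuer.}
Let $\ell$ be given by Lemma~\ref{lem:basic} for $\rho_1$ and the speed of $p$. Choose $a>0$ smaller than both $\ell$ and the distance from $p(0)$ to $D_\delta(x_0)$. Then $K$ is disjoint from $D_a(p(T))$. Let $\Phi_t$ be the passive flow, from time $T$ to time $t$, of the system truncated at $a$. The set
\[
E=\Phi_{T+1}^{-1}(\mathbb C\setminus D_1)
\]
is connected and unbounded. It is disjoint from $K$, because every trajectory can be continued passively. It suffices to show that $E$ meets the circle $\Gamma=\partial D_a(p(T))$.

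Suppose that it does not. Passive trajectories from $\Gamma$ keep $d\ge a$, so each smooth Jordan curve $\Gamma_t=\Phi_t(\Gamma)$ winds once around $p(t)$. A passive evader outside $D_1$ moves away from the origin and cannot return. Hence $\Gamma_t\subset D_1$ for all $t\in[T,T+1]$. The area enclosed by $\Gamma_t$ grows at a rate equal to the flux of $(x-p)/d^3$ through $\Gamma_t$. By the divergence theorem applied outside $\Gamma_t$, this flux is
\[
\int_{\text{outside }\Gamma_t}d^{-3}\,dx\ \ge\ \int_{d>2}d^{-3}\,dx=\pi .
\]
At time $T+1$ the enclosed area exceeds $\pi$, which is impossible in $D_1$. Thus $p(T)$ lies in the unbounded component of $\mathbb C\setminus K$.

\textbf{Step 2: Shrinking the path.}
Put $\eta=\Delta/27$, $\lambda(s)=e^{-\eta s}$ and $t(s)=\int_0^s\lambda^3$. Define a Lipschitz path $q$ by
\[
q(t(s))=\lambda(s)\big(p(s)-x_0\big),\qquad0\le s\le T .
\]
Let $y$ be a $\rho_0$-trajectory for $q$ that starts in $D_\delta$, and set $x(s)=x_0+y(t(s))/\lambda(s)$. With $d=|x-p|$,
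\[
\frac{dx}{ds}=\frac1{d^2}\Big(\frac{x-p}{d}+u+\eta d^2(x-x_0)\Big).
\]
While $|x|\le2$, the added control $\eta d^2(x-x_0)$ has length at most $27\eta=\Delta$. So $x$ is a $\rho_1$-trajectory for $p$ until it first reaches $|x|=2$. Such trajectories stay in $D_1$, so this never happens, and $x(T)\in K$.

Therefore $y$ ends in $\lambda(T)(K-x_0)$. This set lies in $D_{\delta/4}$, since $\lambda(T)=\delta/8$. By Step 1, $q$ ends in the unbounded component of its complement. Scaling by $1/\delta$ gives Definition~\ref{def}.
\end{proof}

\subsection{Tracking with Finitely Many Controls}
Let $0\le\rho_1<\rho<1$ and $\Delta=\rho-\rho_1$. Let $|\dot p|\le V$, take $\ell$ from Lemma~\ref{lem:basic} for $\rho$, and put
\begin{equation}\label{eq:par}
\delta=\frac{\Delta\ell}{128},\qquad\tau=\frac{\Delta\delta\ell^2}{32},\qquad M=\Big\lceil\frac{4\pi}{\Delta}\Big\rceil .
\end{equation}
A \emph{word} of length $J$ is a control that, on each of $J$ consecutive steps of duration $\tau$, equals $\rho$ times an $M$-th root of unity. There are $M^J$ such words. The next lemma uses the extremal aiming rule of Krasovskii and Subbotin \cite{ks}.

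\begin{lem}\label{lem:track}
Let $|x_0-p(0)|\ge\ell$, and let $\xi$ be a $\rho_1$-trajectory on $[0,J\tau]$ starting in $D_\delta(x_0)$. For some word of length $J$, the trajectory $x$ starting at $x_0$ satisfies $|\xi-x|\le\delta$ on $[0,J\tau]$.
\end{lem}
\begin{proof}
Let $v$ be the control of $\xi$, and put $e=\xi-x$ and $d=|x-p|\ge\ell$. At distance $r$ from the pursuer, the spatial derivative of the field in \eqref{eq:dyn} has norm at most $4/r^3$. Hence, while $|e|\le2\delta$,
\begin{equation}\label{eq:err}
\Big|\dot e-\frac{v-u}{d^2}\Big|\le\frac{64\delta}{d^3}\le\frac{\Delta}{2d^2}.
\end{equation}
In particular, $|\dot e|\le4/\ell^2$.

Suppose that $|e|\le\delta$ at the start of a step. Choose $u/\rho$ to be a root of unity nearest to $e/|e|$, or any root if $e=0$. During the step, $e$ changes by at most $\Delta\delta/8$. At any time in the step when $|e|\ge\delta$, the vector $e/|e|$ is therefore within $\Delta/4+\pi/M\le\Delta/2$ of $u/\rho$. At such a time,
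\[
\frac{e}{|e|}\cdot(v-u)\le\rho_1-\rho+\frac\Delta2=-\frac\Delta2,
\]
and \eqref{eq:err} shows that $|e|$ is nonincreasing. So $|e|\le\delta$ throughout the step, and the claim follows by induction.
\end{proof}

\subsection{Escape of Large Herds}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Scale to $R=1$, so that the speed is at most $\Pi$. Put $\Delta=(\rho-\rho_c)/3$, $\rho_1=\rho-\Delta$ and $\rho_0=\rho-2\Delta$. Then $\rho_0$ is not compressible. Take $\ell=\sqrt{(1-\rho)/(2\Pi)}$, the parameters \eqref{eq:par}, and $T$ from Proposition~\ref{prop:hold}. After time $\ell/\Pi$, every evader is at distance at least $\ell$ from the pursuer. We consider only such times.

\textbf{Step 1: A radius of no return.}
Let $L=2/\sqrt{1-\rho^2}$. If $|x|\ge L$, the angle between $x$ and $x-p$ is at most $\arcsin(1/L)$. Hence
\[
\frac{d|x|}{dt}\ge\frac{\sqrt{1-L^{-2}}-\rho}{(|x|+1)^2}>0 .
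\]
An evader that leaves $D_L$ therefore tends to infinity, whatever its control.

\textbf{Step 2: Every path is defeated by some word.}
Let an evader be at $x_0$ now, and fix any continuation of the pursuer's path. By Proposition~\ref{prop:hold}, some $\rho_1$-trajectory $\xi$ from $D_\delta(x_0)$ is outside $D_1$ within time $T+1$. From then on, give it the control $\rho_1\xi/|\xi|$. Since $\rho_1>1/2$, its radius grows at rate at least $1/(2(|\xi|+1)^2)$. Thus $|\xi|\ge L+2$ after time $J\tau$, where
\[
J=\Big\lceil\frac{T+1+2(L+3)^3}{\tau}\Big\rceil .
\]
By Lemma~\ref{lem:track}, some word of length $J$ carries $x_0$ outside $D_{L+1}$.

Two points outside an open disc can be joined outside it by a curve at most $\pi/2$ times as long as their distance. Hence two evaders using the same control separate at an exponential rate of at most $(\pi/2)(4/\ell^3)<7/\ell^3$. The same word therefore carries out of $D_L$ every evader that is now within distance
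\[
w=\exp(-7J\tau/\ell^3)
\]
of $x_0$. The word depends on the pursuer's path, but $J$ and $w$ do not.

\textbf{Step 3: The evaders use all the words.}
Cover $D_L$ by at most $(5L/w)^2$ cells of diameter at most $w$, and set $N=(5L/w)^2M^J$. If $D_L$ contains more than $N$ evaders, some cell contains $M^J$ of them. Assign these evaders distinct words, and let the others be passive. Step 2, applied to the path that the pursuer actually follows, shows that at least one of them leaves $D_L$. Repeat until at most $N$ evaders remain.

With constants depending only on $\rho$, we have $J\tau=O(\ln\Pi)$, while $\ell^{-3}$ and $\tau^{-1}$ are $O(\Pi^{3/2})$. Hence $\ln N=O(\Pi^{3/2}\ln\Pi)$.

\textbf{Step 4: Random evaders.}
Let every evader draw one of the $M$ control values, independently and uniformly, at every step. Divide time into windows of $J$ steps. Suppose that more than $N$ evaders are in $D_L$ when a window starts, and select $M^J$ of them in one cell. Since the pursuer is non-anticipating, the selection is independent of the coming draws. Given the past, the selected evaders draw all the words with probability at least $M^{-JM^J}$, and then one of them leaves $D_L$. This bound is the same in every window. Almost surely, therefore, at most $N$ evaders eventually remain.
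\end{proof}

\begin{cor}
Fix $\rho<1$, $V$ and $R$. Suppose that, for every $n$, some pursuer of speed at most $V$ in $D_R$ can keep $n$ evaders of resistance $\rho$ bounded, from at least one initial configuration. Then Problem~\ref{prob} has a blind solution for every smaller resistance.
\end{cor}
\begin{proof}
Part 2 of Theorem~\ref{thm:main} gives $\rho\le\rho_c$, so part 1 applies.
\end{proof}

\subsection{Herds of Fixed Size}
Above $\rho_c$, observation does help against a herd of fixed size. The pursuer pushes the outermost evader inward from so short a distance that the others lose little ground in the meantime. Appendix C carries this out and proves part 3 of Theorem~\ref{thm:main}.

\begin{rem}\label{rem:gap}
For fixed $\rho\in(\rho_c,1)$, $\epsilon$, $\kappa$ and $R$, parts 2 and 3 show that the speed needed to herd $n$ evaders from within $D_R$ lies between constant multiples of $(\ln n/\ln\ln n)^{2/3}$ and $n^4$, for large $n$.
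\end{rem}

\section{Conclusion}
The ability of one pursuer to herd any number of evaders survives substantial resistance, and it ends at a critical value $\rho_c\in(2/\pi,0.839)$. Below this value, herding from a disc requires no observation of the evaders. Above it, no amount of observation lets a pursuer of bounded speed and range keep more than a bounded number of them. The value of $\rho_c$, the outcome at $\rho=\rho_c$, and the true growth rate in Remark~\ref{rem:gap} remain open.

\section*{Appendix A}
\textbf{Proof of Theorem~\ref{thm:corr}:} We build a periodic barrier along a line and then wrap it around a large circle.

\textbf{Step 1: Fields of a line.}
Spread the pursuer with density $g(\xi')$ along a horizontal line. At the point with abscissa $\xi$ and height $h>0$ above the line, the total repulsion and the total flight speed are
\[
F=\int_{\mathbb R}\frac{(\xi-\xi',\,h)\,g(\xi')}{((\xi-\xi')^2+h^2)^{3/2}}\,d\xi',\qquad
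S=\int_{\mathbb R}\frac{g(\xi')}{(\xi-\xi')^2+h^2}\,d\xi'.
\]
For $g=1$ we get $F=(0,2/h)$ and $S=\pi/h$. For $g=\cos\xi'$, the integral formula for the modified Bessel functions \cite[9.6.25]{as} gives
\[
F=\big(2K_0(h)\sin\xi,\ 2K_1(h)\cos\xi\big),\qquad S=\frac\pi he^{-h}\cos\xi .
\]
Define $B(h)=2K_1(h)-2e^{-h}/h$, so that
\[
B'(h)=-2K_0(h)-\frac{2K_1(h)}{h}+2e^{-h}\Big(\frac1h+\frac1{h^2}\Big).
\]

The functions $B$, $B'$ and $K_0$ are linearly independent. Indeed, as $h\to\infty$, the expansions of $e^hK_0$ and $e^hK_1$ contain only the powers $h^{-1/2},h^{-3/2},\dots$ \cite[9.7.2]{as}. In the expansion of $e^h(c_1B+c_2B'+c_3K_0)$, the coefficients of $h^{-2}$ and $h^{-1}$ are thus $2c_2$ and $2(c_2-c_1)$. If the combination vanishes, then $c_1=c_2=0$, and so $c_3=0$. Consequently there are $h_1,h_2,h_3>0$ and real $a_1,a_2,a_3$ with
\begin{equation}\label{eq:three}
\sum_ja_jB(h_j)=0,\qquad\sum_ja_jB'(h_j)=1,\qquad2\sum_ja_jK_0(h_j)=1 .
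\end{equation}

\textbf{Step 2: A corrugated barrier.}
On the line at height $-h_j$, place the positive density $g_j=a_0+a_j\cos\xi'$, where $a_0>\max_{1\le j\le3}|a_j|$. Let $F$ and $S$ now denote the sums over the three lines. For small $\gamma>0$, consider the curve at height $\gamma\cos\xi$. Its upward unit normal is $\nu=(\gamma\sin\xi,1)+O(\gamma^2)$.

On this curve, the constant parts of the densities contribute $O(\gamma^2)$ to $\nu\cdot F-(2/\pi)S$. Expanding the other parts and using \eqref{eq:three}, we obtain, uniformly in $\xi$,
\begin{align*}
\nu\cdot F-\frac2\pi S&=\sum_{j=1}^3a_j\Big[B(h_j)\cos\xi+\gamma B'(h_j)\cos^2\xi+2\gamma K_0(h_j)\sin^2\xi\Big]+O(\gamma^2)\\
&=\gamma+O(\gamma^2).
\end{align*}
Fix $\gamma<\min_jh_j$ so small that this is positive. Then fix $\rho\in(2/\pi,1)$ such that $\nu\cdot F-\rho S>0$ along the whole periodic curve.

\textbf{Step 3: Closing the barrier.}
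For a large integer $m$, let $b(re^{\ii\phi})=r-m+\gamma\cos m\phi$ for $r\ge m/2$. Extend $b$ to $r<m/2$ as a negative Lipschitz function. Let $\mu$ be the sum over $j$ of the images of $g_j(\xi')\,d\xi'$ under $\xi'\mapsto(m+h_j)e^{\ii\xi'/m}$, where $\xi'$ runs over an interval of length $2\pi m$.

Let $x$ be the point of $\{b=0\}$ with $\phi=\xi/m$. Let $y$ be the point of the $j$-th circle with parameter $\xi'$, where $|\xi'-\xi|\le\pi m$. In the frame $(\ii e^{\ii\phi},-e^{\ii\phi})$, as $m\to\infty$,
\[
x-y\to(\xi-\xi',\ h_j+\gamma\cos\xi),\qquad-\nabla b(x)\to(\gamma\sin\xi,\ 1).
\]
The convergence is uniform for bounded $\xi-\xi'$. Also, $|x-y|^2\ge c(1+|\xi-\xi'|^2)$ with $c>0$ independent of $m$, so the tails of the integrals are uniformly small. Hence, uniformly in $\xi$,
\[
\int H(x,y)\,d\mu(y)\to-\sqrt{1+\gamma^2\sin^2\xi}\,(\nu\cdot F-\rho S)<0 .
\]
Fix $m$ so large that the integral is negative on $\{b=0\}$, and normalize $\mu$ to have mass one.

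Finally, we replace $\mu$ by a loop, as in \cite{bz,bmn}. The three circles lie in a closed annulus $\mathcal A$ disjoint from $\Omega$, and $H$ is uniformly continuous on $\{b=0\}\times\mathcal A$. The strict inequality therefore persists for a finitely supported approximation of $\mu$. Let $P$ be a Lipschitz loop in $\mathcal A$ that waits at each atom for a time proportional to its mass and spends a sufficiently small fraction of its period in transit. Then \eqref{eq:fence} holds with $\eta=0$. \hfill$\square$

\section*{Appendix B}
\textbf{Proof of Lemma~\ref{lem:iso}:} The argument is a calibrated form of circular symmetrization \cite{ps}.

\textbf{Step 1: A weight.}
The substitution $v=\rho^\star\sin\psi$ and \eqref{eq:rhostar} give
\[
\int_0^{\rho^\star}\frac{dv}{1-\sqrt{\rho^{\star2}-v^2}}=\frac{\arccos(-\rho^\star)}{\sqrt{1-\rho^{\star2}}}-\frac\pi2=\pi .
\]
Let $h:[0,\pi]\to[0,\rho^\star]$ be the inverse of the primitive of this integrand that vanishes at $0$. Then $h'=1-\sqrt{\rho^{\star2}-h^2}$. So $h$ and $h'$ are increasing, and
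\begin{equation}\label{eq:cal}
(1-h')^2+h^2=\rho^{\star2},\qquad h(0)=0,\qquad h(\pi)=\rho^\star .
\end{equation}

\textbf{Step 2: Ranking the points of a circle.}
Write $|E|$ for the measure of $E\subset[0,2\pi)$, and define
\[
\theta_r(\lambda)=\tfrac12\,|\{\phi:f(r,\phi)>\lambda\}|,\qquad I(r)=2\int_0^\infty h(\theta_r(\lambda))\,d\lambda .
\]
Call a measurable $\sigma:[0,2\pi)\to[0,\pi]$ a \emph{ranking} if $|\{\sigma\le\theta\}|=2\theta$ for all $\theta\in[0,\pi]$. Since $h'$ is increasing, every ranking satisfies $\int_Eh'(\sigma)\,d\phi\ge2h(|E|/2)$, with equality when $E$ is a sublevel set of $\sigma$. Integrating over the sets $E=\{f(r,\cdot)>\lambda\}$ gives
\begin{equation}\label{eq:rank}
\int_0^{2\pi}h'(\sigma(\phi))f(r,\phi)\,d\phi\ge I(r).
\end{equation}
Equality holds for the ranking by decreasing values of $f$, with ties broken by angle:
\[
\sigma_r(\phi)=\theta_r(f(r,\phi))+\tfrac12\,|\{\phi'<\phi:f(r,\phi')=f(r,\phi)\}| .
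\]
Thus $I$ is a minimum of uniformly Lipschitz functions of $r$, and is Lipschitz.

For almost every $r$, the function $I$ is differentiable at $r$ and $f$ is differentiable almost everywhere on the circle of radius $r$. Fix such an $r$, freeze $\sigma=\sigma_r$, and vary the radius in \eqref{eq:rank}. The difference of the two sides has a minimum at $r$, so
\begin{equation}\label{eq:Iprime}
I'(r)=\int_0^{2\pi}h'(\sigma_r)\,\partial_rf\,d\phi .
\end{equation}

\textbf{Step 3: The inequality on one circle.}
By \eqref{eq:cal} and the Cauchy--Schwarz inequality,
\[
\rho^\star|\nabla f|\ge\big(1-h'(\sigma_r)\big)\partial_rf+\frac{h(\sigma_r)}{r}|\partial_\phi f| .
\]
On the circle, $f$ takes each value strictly between its minimum and maximum at least twice. Since $\sigma_r\ge\theta_r(f)$, the one-dimensional area formula gives
\[
\int_0^{2\pi}h(\sigma_r)|\partial_\phi f|\,d\phi\ge2\int_{m(r)}^\infty h(\theta_r(\lambda))\,d\lambda=I(r)-2\rho^\star m(r)=:Q(r).
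\]
The function $Q$ is nonnegative and Lipschitz, and vanishes for large $r$. Since $m$ is nonincreasing, $Q'\ge I'$. Together with \eqref{eq:Iprime}, these facts give, for almost every $r$,
\[
\int_0^{2\pi}\big(\rho^\star|\nabla f|-\partial_rf\big)\,d\phi\ge-I'+\frac Qr\ge-Q'+\frac Qr=-r\Big(\frac Qr\Big)'.
\]
Multiply by $\chi(r)/r$ and integrate in $r$. The integral in the lemma is at least
\[
-\int_0^\infty\chi\,\Big(\frac Qr\Big)'dr=\int_0^\infty\chi'\,\frac Qr\,dr\ge0 .\tag*{$\square$}
\]

\section*{Appendix C}
\textbf{Proof of Theorem~\ref{thm:main}, part 3:} Evaders are also moved one at a time in \cite{licitra,mnr}. Here the estimates must be uniform over all controls and all configurations, including those in which evaders coincide.

Write $r_j=|x_j|$ and $\epsilon_0=\min\{\epsilon,R-\kappa\}/8$. Define
\[
A=\frac{\epsilon_0}{5n},\qquad a=\frac{A\sqrt{1-\rho}}{8},\qquad\ell_0=\frac{a\sqrt{1-\rho}}{4},\qquad\beta=\frac{\ell_0}{n},\qquad\theta=\frac{1-\rho}{8},\qquad V=\frac{24\pi}{\theta\beta^2}.
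\]
Then $V$ is a constant multiple of $n^4$. The pursuer waits while all $r_j<\epsilon/2$. Otherwise it performs a \emph{round}: it labels an outermost evader $0$, runs to a point behind it, and pushes it until $r_0=\epsilon/4$.

\textbf{Step 1: Getting behind the evader.}
In this step, $x_j$ and $r_j$ denote values at the start of the round. The circle $\mathcal C$ of radius $r_0+a$ is at distance at least $a$ from every evader. In the first round the pursuer is outside $\mathcal C$ and approaches it radially. In later rounds it is inside $\mathcal C$ and, by Step 2, at distance at least $\ell_0$ from every evader. It then travels to $\mathcal C$ along a ray that makes an angle of at least $\pi/n$ with the direction of each evader. In both cases the segment is at distance at least $\beta$ from every $x_j$. The pursuer then follows $\mathcal C$ to $(r_0+a)x_0/r_0$. The whole route is run at speed $V$.

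With $s$ denoting arc length,
\[
\int\frac{ds}{|x_j-p|^2}\le\frac\pi\beta+\frac{2\pi}{a}\le\frac{3\pi}{\beta}.
\]
Until evader $j$ has moved by $\beta/2$, its speed is at most $8/|x_j-p|^2$. It therefore moves by at most $24\pi/(\beta V)=\theta\beta\le\theta a$.

\textbf{Step 2: Pushing.}
The pursuer now uses the feedback $p=x_0+wx_0/r_0$, where the constant $w\in\mathbb C$ is fixed by continuity of $p$. Step 1 and $a\le\epsilon/320$ give $|w-a|\le2\theta a$. Hence
\[
\frac{a^2}2\le|w|^2\le2a^2,\qquad\frac{\operatorname{Re}w}{|w|}\ge1-4\theta=\frac{1+\rho}{2}.
\]
For every control it follows that
\[
\dot r_0\le-v,\quad v:=\frac{1-\rho}{4a^2}=\frac{16}{A^2},\qquad|\dot x_0|\le\frac4{a^2},\qquad|\dot p|\le\frac8{a^2}\le V .
\]
The push thus ends within a bounded time, and lasts at least $(\epsilon/4-a)a^2/4\ge a^3$. By Lemma~\ref{lem:basic} with speed $8/a^2$, it ends with all evaders at distance at least $\ell_0$ from the pursuer. Waiting only increases these distances. The pursuer is then at radius at most $\epsilon/4+2a<\epsilon/2$, as Step 1 requires.

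\textbf{Step 3: The other evaders.}
During a push, let $y=r_j-r_0$. If $|y|\ge A$, then $|x_j-p|\ge|y|-|w|\ge|y|/2$. In that case
\[
|\dot r_j|\le\frac8{y^2}\le\frac v2,\qquad\dot y\ge\frac v2 .
\]
So the push has at most three successive stages: $y<-A$, $|y|\le A$ and $y>A$. In each outer stage, $r_j$ changes by at most $(2/v)\int_A^\infty8y^{-2}\,dy=A$. In the middle stage, $r_j=r_0+y$ increases by at most $2A$, because $r_0$ decreases. Including Step 1, no radius increases by more than $5A=\epsilon_0/n$ at any time during a round.

\textbf{Step 4: Successive rounds.}
An evader pushed to radius $\epsilon/4$ stays below $\epsilon/2$ for the next $n$ consecutive rounds. An uninterrupted series of rounds therefore has length at most $n$, and increases no radius by more than $\epsilon_0$. After the initial series, which may be empty, all radii are below $\epsilon/2$. Every later series starts with $\max_jr_j=\epsilon/2$, so the evaders remain in $D_\epsilon$ forever. Rounds last at least $a^3$, so they do not accumulate in finite time. Finally, $|p|\le\max\{R,\kappa+\epsilon_0+2a\}=R$ at all times. \hfill$\square$

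\end{document}
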